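# A CONVERSE TO THE INHOMOGENEOUS S-LEMMA FOR PROPER CONES OF DIMENSION AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be any proper convex cone of dimension at least four. We prove that the quadratic polynomials nonnegative on $K$ can be described by a linear matrix inequality, with any finite number of auxiliary variables, only if $K$ is linearly isomorphic to a second-order cone. Consequently, on a product of two or more proper cones of total dimension at least five, the nonnegative quadratic forms have such a description exactly when the factors are one second-order cone and one half-line. This determines how far the S-lemma can be carried in second-order optimality conditions. For quadratic forms on a single proper cone we obtain a necessary condition: every proper face of dimension at least four is a second-order cone.

**Key words.** S-lemma, second-order cone, second-order optimality conditions, copositivity, spectrahedral shadow, characterization of ellipsoids

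**AMS subject classifications.** 90C22, 90C20, 90C46, 14P10, 52A20

## 1. Introduction.

Outrata and Ramírez [1] studied the stability of critical points of the program

$$\text{(SOCP)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g^j(x)\in\mathcal Q_{m_j+1},\quad j=1,\dots,J,$$

with twice continuously differentiable data and $\mathcal Q_{m+1}=\{(\xi_0,\bar\xi)\in\mathbb R\times\mathbb R^m:\xi_0\ge\|\bar\xi\|\}$. At a nondegenerate critical point $x^*$ with multiplier $y^*$, the second-order necessary condition reads

$$Q_0(h)\ge0\quad\forall h\in C(x^*).\tag{1.1}$$

Here $C(x^*)$ is the critical cone, and the quadratic form $Q_0$ is the Hessian of the Lagrangian plus a curvature term.

In [1] and its erratum [2], the S-lemma [3] turns (1.1) into a matrix inequality, and strict complementarity is allowed to fail in one block only. It was left open whether this restriction is due to the method or to the cones. The stability theorem has since been freed from it by arguments that avoid the S-lemma [4, 5]. We take up the question about the tool itself: on which cones can the nonnegativity of a quadratic function be turned into a matrix inequality? We allow arbitrary convex cones and arbitrary matrix inequalities.

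DEFINITION 1.1. *A* spectrahedral shadow *is a set of the form $\{a:\exists\, w,\ L(a,w)\succeq0\}$, where $a,w$ range over finite-dimensional spaces and $L$ is an affine map into the real symmetric matrices of some order.*

DEFINITION 1.2. *For a closed cone $K$, let $\mathcal P(K)$ be the set of quadratic forms nonnegative on $K$. We say that $K$* admits an S-lemma *if $\mathcal P(K)$ is a spectrahedral shadow. We say that $K$* admits an inhomogeneous S-lemma *if the polynomials of degree at most two that are nonnegative on $K$ form a spectrahedral shadow.*

By homogenization, $K$ admits an inhomogeneous S-lemma if and only if $K\times\mathbb R_+$ admits an S-lemma. By duality [6], this also means that the closed convex hull of $\{(\xi,\xi\xi^\top):\xi\in K\}$ is a spectrahedral shadow. In other words, quadratic programming over $K$ has an exact semidefinite formulation whose constraints do not depend on the objective.

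A cone is *proper* if it is closed, convex, pointed, nonzero, and has nonempty interior. Any cone linearly isomorphic to some $\mathcal Q_{m+1}$ will be called a second-order cone.

Second-order cones admit both kinds of S-lemma; the inhomogeneous one goes back to Sturm and Zhang [7]. Polyhedral cones of dimension at most four admit an S-lemma, by Diananda's theorem and triangulation [8, 9]. In the negative direction, Scheiderer [10] found the first convex semialgebraic sets that are not spectrahedral shadows. Bodirsky, Kummer, and Thom [11] proved that $\mathbb R^5_+$ admits no S-lemma, and Nishijima [12] extended this to symmetric cones of rank at least five. These results concern particular cones. Our main theorem assumes no symmetry, smoothness, or algebraicity.

THEOREM 1.3. *Let $K$ be a proper cone of dimension at least four. Then $K$ admits an inhomogeneous S-lemma if and only if it is a second-order cone.*

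The bound on the dimension is sharp, since every three-dimensional polyhedral cone admits an inhomogeneous S-lemma. For several blocks we obtain the following.

THEOREM 1.4. *Let $K_1,\dots,K_J$, $J\ge2$, be proper cones whose dimensions add up to at least five. Then $K_1\times\dots\times K_J$ admits an S-lemma if and only if $J=2$, one factor is a half-line, and the other is a second-order cone.*

A similar restriction holds at each face of an arbitrary proper cone. For a face $F$ of $K$, let $F^\triangle=K^*\cap F^\perp$ be the conjugate face of the dual cone $K^*$.

THEOREM 1.5. *Let $K$ be a proper cone admitting an S-lemma, and let $F\ne\{0\},K$ be a face with $\dim F+\dim F^\triangle\ge5$. Then one of $F$, $F^\triangle$ is a half-line and the other is a second-order cone. In particular, every proper face of dimension at least four is a second-order cone.*

The first consequence is a converse to the theorem of [7] on an ellipsoid with one linear cut. A *convex body* is a compact convex set with nonempty interior.

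COROLLARY 1.6. *A convex body $B\subset\mathbb R^n$, $n\ge4$, is an ellipsoid if and only if, for every closed half-space $H$, the quadratic polynomials nonnegative on $B\cap H$ form a spectrahedral shadow.*

The second consequence concerns (SOCP). Let $J_0$ be the number of blocks with $m_j\ge2$ and $g^j(x^*)=y^{*j}=0$. Let $k$ be the number of the other blocks in which strict complementarity fails, where a block with $m_j=1$ and $g^j(x^*)=y^{*j}=0$ is counted twice.

COROLLARY 1.7. *At a nondegenerate critical point of* (SOCP)*, the forms $Q_0$ satisfying* (1.1) *constitute a spectrahedral shadow if and only if either $J_0=0$ and $k\le4$, or $J_0=1$ and $k\le1$.*

Thus the one-block restriction in [1, 2] is nearly the exact limit for converting (1.1) into a matrix inequality.

Two questions are not settled here. We do not classify the three-dimensional cones with an inhomogeneous S-lemma. Nor do we classify the indecomposable cones with a homogeneous one; these include the cones over balls with nonintersecting cuts [13].

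Section 2 collects the tools, which are adapted from earlier work. Section 3 shows that the boundary of a base of $K$ cannot have certain jumps of curvature. The main new step is the auxiliary lemma of section 4. A positively curved surface that is not a quadric is, to leading order, touched by a quadric at the vertices and the center of a small equilateral triangle. The four half-lines over these points rule out every matrix inequality. Section 5 combines the two obstructions.

## 2. Passing to sums of squares.

For a finite-dimensional space $V$ of real functions on a set $X$, let $\Sigma V^2$ be the set of finite sums of squares of elements of $V$. If $v$ is the column of functions of a basis, these are the functions $v^\top Gv$ with $G\succeq0$.

We shall use the following observation.

> (G) Suppose that $v_k\to v$ pointwise, that the components of $v$ are linearly independent, and that $v_k^\top G_kv_k\to f$ pointwise with $G_k\succeq0$. Then $f=v^\top Gv$ for some $G\succeq0$.

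Indeed, evaluation at finitely many points where the values of $v$ form a basis shows that $(G_k)$ is bounded. In particular, $\Sigma V^2$ is closed under pointwise limits.

The next lemma is the factorization theorem of Gouveia, Parrilo, and Thomas [14], in the form used by Scheiderer [10] and Fawzi [15].

LEMMA 2.1. *Let $X\subset\mathbb R^n$, and let $\mathcal P$ be the cone of those elements of a finite-dimensional space of polynomials that are nonnegative on $X$. Then $\mathcal P$ is a spectrahedral shadow if and only if there is a finite-dimensional space $V$ of functions on $X$ such that $f|_X\in\Sigma V^2$ for all $f\in\mathcal P$. If $X$ is semialgebraic, the functions in $V$ can be taken semialgebraic.*

*Proof.* If $V$ exists, then $f\in\mathcal P$ if and only if $f|_X=v^\top Gv$ for some $G\succeq0$, and this identity is a linear condition on $(f,G)$.

Conversely, let $\mathcal P$ be the projection of $\mathcal S=\{(f,w):L(f,w)\succeq0\}$. Restrict $L$ to the affine hull $\mathcal A$ of $\mathcal S$, and factor out the common kernel of the matrices $L(f,w)$, $(f,w)\in\mathcal A$. Then $L$ is positive definite on the relative interior of $\mathcal S$.

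For each $x\in X$, the linear function $(f,w)\mapsto f(x)$ is nonnegative on $\mathcal S$. Strong duality gives $Z(x)\succeq0$ and $z(x)\ge0$ such that

$$f(x)=\langle L(f,w),Z(x)\rangle+z(x)\quad\forall (f,w)\in\mathcal A.$$

For $(f,w)\in\mathcal S$, the right-hand side equals $\|L(f,w)^{1/2}Z(x)^{1/2}\|_F^2+z(x)$. We may therefore let $V$ be spanned by $\sqrt z$ and the entries of $Z^{1/2}$. If $X$ is semialgebraic, then $Z$ and $z$ can be selected semialgebraically. ∎

We say that such a space $V$ *represents* $\mathcal P$. A function that occurs in a representation of $f$ is bounded by $\sqrt f$ in absolute value. We may thus always assume that the elements of $V$ are bounded on bounded subsets of $X$.

Part (b) of the next lemma is a version of the lower semicontinuity of positive semidefinite rank; cf. [16]. Convergence of sets is meant in the sense of Painlevé and Kuratowski.

LEMMA 2.2. *Let $K\subset\mathbb R^n$ be a closed cone admitting an S-lemma.*

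(a) *If $q\in\mathcal P(K)$, then $K\cap\{q=0\}$ admits an S-lemma. In particular, so does every linear section of $K$.*

(b) *If $T_k$ are invertible linear maps and $T_kK\to K_0$, then $K_0$ admits an S-lemma.*

*Proof.* Let $V$ represent $\mathcal P(K)$, let $m=\dim V$, and let $\mathbb S$ be the unit sphere.

(a) Take $f\in\mathcal P(K\cap\{q=0\})$ and $\eta>0$. Since $K\cap\mathbb S$ is compact, $f+\eta\|\cdot\|^2+Mq\in\mathcal P(K)$ for large $M$. Restrict its representation to $K\cap\{q=0\}$ and let $\eta\downarrow0$. This shows that the restriction of $V$ represents $\mathcal P(K\cap\{q=0\})$. For a linear section, take for $q$ the squared distance to the subspace.

(b) The space $V\circ T_k^{-1}$, restricted to $T_kK\cap\mathbb S$, represents $\mathcal P(T_kK)$. It consists of bounded functions and has dimension at most $m$. For a basis $(g_i)$ of this space, choose points $x^j$ at which $|\det(g_i(x^j))|$ is at least half of its supremum. Let $v_k$ be the Lagrange basis for these points.

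By Cramer's rule, the components of $v_k$ are bounded by $2$. If $f=v_k^\top G_kv_k$, the diagonal entries of $G_k$ are the values $f(x^j)$. Hence $G_k$ is bounded in terms of $f$ alone. We pad $v_k$ and $G_k$ with zeros to size $m$.

For each $x\in K_0\cap\mathbb S$, choose $x_k\in T_kK\cap\mathbb S$ tending to $x$, and put $v(x)=\lim v_k(x_k)$ along a fixed free ultrafilter. A form $f$ that is positive on $K_0\cap\mathbb S$ belongs to $\mathcal P(T_kK)$ for large $k$. Taking the same limit gives $f=v^\top Gv$ on $K_0\cap\mathbb S$, with $G\succeq0$. By closedness this extends to all $f\in\mathcal P(K_0)$, and Lemma 2.1 applies. ∎

We shall apply (b) to the following limit, of a kind familiar from the work of Benzécri [17].

LEMMA 2.3. *Let $F\neq\{0\},K$ be a face of a proper cone $K$, and let $\pi$ be the orthogonal projection onto $F^\perp$. Then $F\times\operatorname{cl}\pi(K)$ is a limit of images of $K$ under invertible linear maps.*

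*Proof.* Write points as $(\xi,s)\in\operatorname{span}F\times F^\perp$, and let $T_\varepsilon(\xi,s)=(\xi,s/\varepsilon)$, $\varepsilon\downarrow0$. If $(\xi,s)$ is a limit of points of $T_\varepsilon K$, then $\xi\in K\cap\operatorname{span}F=F$ and $s\in\operatorname{cl}\pi(K)$. Conversely, if $\xi\in F$ and $(\xi',s)\in K$, then $(\xi+\varepsilon\xi',s)\in T_\varepsilon K$ tends to $(\xi,s)$. ∎

For standard facts on semialgebraic sets, such as selection, dimension, and stratification into analytic manifolds, we refer to [18]. We also need the Puiseux theorem with parameters [19].

LEMMA 2.4. *Let $O\subset\mathbb R^l$ be open and semialgebraic, and let $g$ be a bounded semialgebraic function on $O\times(0,\delta)$. There are an integer $d\ge1$ and a dense open set of points $y_0\in O$ for which $g(y,\sigma^d)$, $\sigma>0$, extends real analytically to a neighborhood of $(y_0,0)$.*

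The same $d$ and the same dense open set can be used for finitely many functions.

For a convex body $B\subset\mathbb R^n$, let $\widehat B=\{(t,tz):t\ge0,\ z\in B\}$. Every proper cone of dimension at least two is isomorphic to such a cone. We call $B$ *admissible* if $\widehat B\times\mathbb R_+$ admits an S-lemma. Equivalently, the quadratic polynomials in $(z,s)$ that are nonnegative on $B\times\mathbb R_+$ form a spectrahedral shadow.

By Lemma 2.2(a), affine sections through the interior of an admissible body are admissible. Moreover, *an admissible body is semialgebraic*. Indeed, $b\in(\widehat B)^*$ if and only if the form $s\langle b,\xi\rangle$ belongs to $\mathcal P(\widehat B\times\mathbb R_+)$. Hence $(\widehat B)^*$ is semialgebraic, and so is $\widehat B$.

## 3. Excluding jumps of curvature.

We use the following result of Bodirsky, Kummer, and Thom [11, Theorem 3.15]. Suppose that the globally nonnegative polynomials with exponents in a given finite set form a spectrahedral shadow. Then there is one integer $d\ge1$ such that $p(x_1^d,\dots,x_n^d)$ is a sum of squares of polynomials for every such polynomial $p$.

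LEMMA 3.1. *The quadratic polynomials nonnegative on $X=\{(x,x^2,s):x\ge0,\ s\ge0\}$ do not form a spectrahedral shadow.*

*Proof.* Suppose that they do. Their restrictions to $X$ are exactly the linear combinations of the monomials $x^is^j$, $i+2j\le4$, that are nonnegative on $\mathbb R^2_+$. These include

$$G_N(x,s)=N(x+s-1)^2+x^2(x+s-1)+\frac1{4N},\qquad N>0.$$

Indeed, nonnegativity is clear if $x+s\ge1$. Otherwise $x\le1$, and $G_N\ge N\tau^2-\tau+1/(4N)\ge0$ with $\tau=1-x-s$.

Substitute $x=a^2$, $s=b^2$ and apply the quoted result. We obtain an even integer $e$, independent of $N$, and real polynomials $p_{N,j}$ with

$$G_N(a^e,b^e)=\sum_jp_{N,j}(a,b)^2.$$

Each $p_{N,j}$ has degree at most $3e/2$. Writing $\bar p$ for the homogeneous part of degree $3e/2$ of $p$, we have

$$\sum_j\bar p_{N,j}^{\,2}=a^{2e}(a^e+b^e).\tag{3.1}$$

The lowest powers of $a$ cannot cancel in a sum of squares, so $a^e$ divides each $\bar p_{N,j}$.

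Let $W$ be the space of polynomials $p$ of degree at most $3e/2$ such that $a^e$ divides $\bar p$. Let $\Gamma$ be the compact real curve $a^e+b^e=1$. If $p\in W$ vanishes on $\Gamma$, it is divisible by the irreducible polynomial $a^e+b^e-1$. Then $\bar p$ is divisible by $a^e(a^e+b^e)$, which has degree $2e$, and so $\bar p=0$.

Since $W$ is finite dimensional, there is therefore a constant $c$ with $\bar p(1,0)^2\le c\int_\Gamma p^2$ for all $p\in W$. On $\Gamma$ we have $G_N(a^e,b^e)=1/(4N)$. Thus (3.1) gives

$$1=\sum_j\bar p_{N,j}(1,0)^2\le\frac{c\,\operatorname{length}(\Gamma)}{4N},$$

which fails for large $N$. ∎

LEMMA 3.2. *Let a convex body $D\subset\mathbb R^2$ coincide near the origin with the epigraph of a convex function $\varphi\ge0$, where $\varphi(0)=0$. Suppose that the limits*

$$a_\pm=\lim_{x\to0\pm}\varphi(x)/x^2$$

*exist in $(0,\infty]$ and are different. Then $D$ is not admissible.*

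*Proof.* After a reflection and a scaling, $a_+=1<a_-$. Let $D_\varepsilon$ be the image of $D$ under $(x,u)\mapsto(x/\varepsilon,u/\varepsilon^2)$. As $\varepsilon\downarrow0$, these sets converge to

$$D_0=\{x\ge0,\ u\ge x^2\}\cup\{x<0,\ u\ge a_-x^2\},$$

where the second set is empty if $a_-=\infty$.

By convexity and compactness, $D\subset\{u\ge mx^2\}$ for some $m>0$, and the same holds for all $D_\varepsilon$. Hence the only limiting direction at infinity is that of the positive $u$-axis. It follows that $\widehat D_\varepsilon$ converges to the closed cone $K_0$ generated by $\{1\}\times D_0$, with coordinates $(t,x,u)$.

Suppose that $D$ is admissible. Then $K_0\times\mathbb R_+$ admits an S-lemma by Lemma 2.2(b). The form $tu-x^2$ is nonnegative on this cone, and its zero set there is the closed cone generated by $\{1\}\times X$. Lemma 2.2(a) now contradicts Lemma 3.1. ∎

## 4. Touching the body at four points.

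We first recall a classical fact of affine differential geometry. Take a point of positive Gauss curvature on a smooth surface in $\mathbb R^3$. There are affine coordinates $(y,u)\in\mathbb C\times\mathbb R$, centered at that point, in which the surface is

$$u=|y|^2+\operatorname{Re}(\kappa y^3)+O(|y|^4).\tag{4.1}$$

Indeed, the other cubic terms are multiples of $|y|^2$, and a shear $y\mapsto y+cu$ removes them.

Up to a nonzero factor, $\operatorname{Re}(\kappa y^3)$ is the Fubini–Pick cubic form at the point. The theorem of Maschke, Pick, and Berwald states that a connected nondegenerate surface on which this form vanishes identically lies on a quadric [20, Chapter II].

LEMMA 4.1 (auxiliary lemma). *Let $B\subset\mathbb R^3$ be admissible. Then every connected open subset of $\partial B$ that is a real analytic surface of positive Gauss curvature lies on a quadric.*

*Proof.* Suppose that some such subset lies on no quadric. Then its cubic form is nonzero on a nonempty open set. Let $V$ be a space of semialgebraic functions representing the quadratic polynomials nonnegative on $B\times\mathbb R_+$.

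*Step 1: Choice of the point.* Apply Lemma 2.4 to a basis of $V$, restricted to $\partial B\times(0,1)$ and written in a graph chart. We obtain a point of the surface with $\kappa\ne0$ at which the conclusion of that lemma holds for all of $V$.

A change $y\mapsto\lambda y$, $u\mapsto|\lambda|^2u$, $\lambda\in\mathbb C$, makes $\kappa=-2$ in (4.1). Thus $\partial B$ is locally the graph of

$$\varphi(y)=|y|^2-2\operatorname{Re}y^3+O(|y|^4),$$

and for each $g\in V$ the function $g(y,\varphi(y),\sigma^d)$, $\sigma>0$, extends analytically to a neighborhood of $(y,\sigma)=(0,0)$.

Since $B$ is compact and meets the plane $u=0$ only at the origin, there are $m,M>0$ such that

$$u\ge m|y|^2,\qquad u\ge|y|^2-2\operatorname{Re}y^3-M|y|^4\qquad\forall(y,u)\in B.\tag{4.2}$$

*Step 2: Nonnegative quadratic polynomials.* For $\varepsilon>0$, put $Y=y/\varepsilon$, $U=u/\varepsilon^2$, $S=s/\varepsilon^d$, and

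$$q_\varepsilon=U^2+|Y|^2+\frac{U-|Y|^2}{\varepsilon},\qquad f_\varepsilon=Nq_\varepsilon+(S-U)^2+14S(1-U)+1.$$

Both are quadratic polynomials in $(y,u,s)$. We claim that, for a suitable fixed $N$ and all small $\varepsilon$,

$$f_\varepsilon\ge0\quad\text{on }B\times\mathbb R_+.\tag{4.3}$$

If $U\le1$, then $(S-U)^2+14S(1-U)\ge0$ for $S\ge0$. If $U>1$, the minimum of this expression over $S$ is

$$-49(U-1)^2-14U(U-1)\ge-63U(U-1).$$

It therefore suffices to prove that

$$Nq_\varepsilon+1-63U(U-1)_+\ge0\quad\text{on }B.\tag{4.4}$$

By (4.2), on $B$ we have $|Y|^2\le U/m$ and

$$\frac{U-|Y|^2}{\varepsilon}\ge-2\operatorname{Re}Y^3-M\varepsilon|Y|^4.\tag{4.5}$$

Hence $q_\varepsilon\ge U^2-2(U/m)^{3/2}-M\varepsilon U^2/m^2$. So there is $U_0$ such that $q_\varepsilon\ge U^2/2$ whenever $U\ge U_0$ and $\varepsilon$ is small. In this range, (4.4) holds for every $N\ge126$.

Next, consider

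$$|Y|^4+|Y|^2-2\operatorname{Re}Y^3=|Y^2-\bar Y|^2.$$

This function vanishes exactly at $0,1,\omega,\omega^2$, where $\omega=e^{2\pi i/3}$. At these four points $(|Y|^2-1)_+=0$. By compactness, we can fix $N\ge126$ such that

$$N|Y^2-\bar Y|^2+1-63|Y|^2(|Y|^2-1)_+>0\quad\text{whenever }|Y|^2\le U_0/m.\tag{4.6}$$

Suppose that (4.4) fails along a sequence $\varepsilon\to0$. The points of failure have $U\le U_0$, so we may assume that their coordinates $(Y,U)$ converge. Along the sequence, $(U-|Y|^2)/\varepsilon$ is bounded above because (4.4) fails, and bounded below by (4.5). Hence $U=|Y|^2$ in the limit, and (4.5) gives $\liminf q_\varepsilon\ge|Y^2-\bar Y|^2$. This contradicts (4.6), and (4.3) is proved.

*Step 3: Passage to the limit.* This step follows the idea of Scheiderer's local obstruction [10]. Fix $Y\in\mathbb C$ and $\sigma>0$, and evaluate $f_\varepsilon$ at the point

$$\big(\varepsilon Y,\ \varphi(\varepsilon Y),\ (\varepsilon\sigma)^d\big).\tag{4.7}$$

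As $\varepsilon\downarrow0$, the values converge to

$$F(Y,\sigma)=N|Y^2-\bar Y|^2+(\sigma^d-|Y|^2)^2+14\sigma^d(1-|Y|^2)+1.$$

The analytic germs of Step 1 form a finite-dimensional space. Choose a basis adapted to its filtration by order of vanishing. The lowest-order homogeneous parts of the basis elements are then linearly independent polynomials. At (4.7), each basis element, divided by the appropriate power of $\varepsilon$, converges to its lowest-order part evaluated at $(Y,\sigma)$.

By (4.3), $f_\varepsilon\in\Sigma V^2$. Observation (G) therefore gives

$$F(Y,\sigma)=\|P(Y,\sigma)\|^2,$$

where $P$ is a vector of real polynomials in $\operatorname{Re}Y$, $\operatorname{Im}Y$, and $\sigma$. The identity holds for $\sigma>0$, and hence for all $\sigma$.

*Step 4: The contradiction.* Give $\operatorname{Re}Y$ and $\operatorname{Im}Y$ the weight $d$, and give $\sigma$ the weight $2$. Then $F$ has weighted degree $4d$. Leading terms cannot cancel in a sum of squares, so $P$ has weighted degree at most $2d$. Consequently, $P$ has degree at most two in $Y$, and its quadratic part in $Y$ does not depend on $\sigma$.

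Since $0$ is the centroid of $1,\omega,\omega^2$, the vector

$$\Lambda(\sigma)=P(0,\sigma)-\frac13\sum_{j=0}^2P(\omega^j,\sigma)$$

depends only on that quadratic part. Hence $\Lambda(1)=\Lambda(0)$. On the other hand,

$$F(0,0)=1,\qquad F(\omega^j,0)=2,\qquad F(0,1)=16,\qquad F(\omega^j,1)=1.$$

The triangle inequality yields

$$3=4-1\le\|\Lambda(1)\|=\|\Lambda(0)\|\le1+\sqrt2,$$

which is false. ∎

## 5. Assembling the boundary.

We now combine the two local obstructions.

PROPOSITION 5.1. *Every admissible convex body $B\subset\mathbb R^3$ is an ellipsoid.*

*Proof.* Since $B$ is semialgebraic, $\partial B$ is a finite disjoint union of connected semialgebraic analytic manifolds of dimensions two, one, and zero. We call them patches, arcs, and points. We refine the partition so that:

- on each patch, the Gauss curvature is positive or identically zero;
- each arc is straight or has nowhere vanishing curvature;
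- along each arc, the outer unit normal of $B$ is unique everywhere or nowhere.

We shall use the following description of $\partial B$ near a generic point $p$ of any semialgebraic arc $\Gamma\subset\partial B$. Choose the $u$-axis pointing into the interior of $B$. Then $B$ is locally the epigraph of a Lipschitz convex function $\varphi(x,y)$, and we may assume that $\Gamma$ lies over an analytic curve $y=\gamma(x)$. By Lemma 2.4, there are convergent expansions

$$\varphi(x,\gamma(x)\pm r)=\sum_{\mu\in\{0,1/d,2/d,\dots\}}c^\pm_\mu(x)\,r^\mu,\qquad r\ge0\text{ small},\tag{5.1}$$

with analytic coefficients. By moving $p$ slightly along $\Gamma$, we can make any finitely many nonzero analytic functions of $x$ nonvanishing at $p$.

After that, we place $p$ at the origin, arrange that $\gamma'(0)=0$, and subtract a linear function from $u$ to make a chosen supporting plane horizontal. Then $\varphi\ge0$. For $\theta>0$, the plane $y=\theta x$ cuts $B$ in an admissible body, which is locally the epigraph of

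$$\varphi_\theta(x)=\varphi(x,\theta x).$$

In this plane, $y-\gamma(x)=\theta x+O(x^2)$.

*Case 1: Some patch has positive curvature.* By Lemma 4.1, this patch lies on a quadric $\Sigma$, which we regard in real projective space. A quadric with a point of positive curvature is projectively equivalent to a sphere.

Let $\Omega\neq\emptyset$ be the interior of $\Sigma\cap\partial B$ relative to $\Sigma$. If the frontier of $\Omega$ in $\Sigma$ is finite, its complement is connected, so $\Omega$ is dense in $\Sigma$. Then $\Sigma\subset\partial B$. By invariance of domain, $\Sigma=\partial B$, and $B$ is an ellipsoid.

Suppose instead that the frontier contains an arc $\Gamma$. Near a generic point $p\in\Gamma$, the set $\Omega$ occupies exactly one side of $\Gamma$. The quadric $\Sigma$ is there the graph of an analytic function $\psi$ with positive definite Hessian, and we may assume that $\varphi=\psi$ for $y\le\gamma(x)$. On the other side, (5.1) gives

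$$\varphi-\psi=c(x)r^\mu+\text{higher powers of }r,\qquad r=y-\gamma(x)>0,$$

with $c\not\equiv0$, because $p\notin\Omega$. We take $p$ with $c\ne0$ at $p$, and make the tangent plane of $\Sigma$ at $p$ horizontal. Then

$$\lim_{x\to0-}\varphi_\theta(x)/x^2=b(\theta),$$

where $b$ is continuous and positive on $[0,\infty)$. There are three possibilities.

(a) If $\mu<2$, then $c(0)>0$ because $\varphi\ge0$, and the limit from the right is $\infty$. This contradicts Lemma 3.2.

(b) If $\mu=2$, the limit from the right is $b(\theta)+c(0)\theta^2$. For small $\theta>0$, it is positive and different from $b(\theta)$. This also contradicts Lemma 3.2.

(c) If $\mu>2$, then $\varphi$ is $C^2$ near $p$ and agrees with $\psi$ to second order along $\Gamma$. The side $r>0$ is thus analytic and positively curved near $p$. By Lemma 4.1, it lies on a quadric $\Sigma'\ne\Sigma$, which has second-order contact with $\Sigma$ along $\Gamma$. The two quadrics have equations

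$$q=u-A(x,y)-u\ell=0,\qquad q'=u-A(x,y)-u\ell'=0,$$

with the same positive definite form $A$ and with linear forms $\ell\ne\ell'$ in $(x,y,u)$. Hence $q'-q=u(\ell-\ell')$.

At the points of $\Gamma\setminus\{p\}$ near $p$, we have $u>0$, and therefore $\ell-\ell'=0$. At these points $\nabla q'$ is parallel to $\nabla q$, and so is $\nabla q'-\nabla q=u\nabla(\ell-\ell')$. The plane $\ell=\ell'$ is then tangent to $\Sigma$ at infinitely many points. This is impossible for a projective sphere.

*Case 2: All patches have zero curvature, and $B$ is not a polytope.* Let $B_0$ be the closed convex hull of the points and straight arcs of the partition. It is a polytope or empty, so $B_0\ne B$. Hence a nonempty open set of unit vectors $\nu$ has the property that the supporting plane with outer normal $\nu$ misses $B_0$.

The normals at points of patches form a null set, by Sard's theorem. So do the normals along arcs where the normal is unique. There is therefore a curved arc $\Gamma$ along which the normal is nowhere unique.

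Use (5.1) at a generic point $p\in\Gamma$. Since $\varphi$ is Lipschitz, no exponent in $(0,1)$ occurs, and $\varphi$ is $C^1$ up to $\Gamma$ on each side. We choose $p$ so that, on each side, the first nonzero coefficient with exponent in $(1,2)$, if there is one, does not vanish at $p$.

The two one-sided tangent planes at $p$ support $B$, are distinct, and meet in the tangent line of $\Gamma$. The curvature vector of $\Gamma$ is therefore not parallel to one of them, say the one on the side $y>\gamma(x)$. Make this plane horizontal. Then

$$c_0^+(x)=\beta x^2+O(x^3)\ \text{ with }\beta>0,\qquad c_1^+(0)=0,\qquad c_1^-(0)>0.$$

Suppose that an exponent in $(1,2)$ occurs on the side $y>\gamma(x)$, and let $\mu$ be the smallest one. At the points $(0,y)$, as $y\downarrow0$,

$$\varphi_{xx}\to2\beta,\qquad\varphi_{xy}=O(1),\qquad\varphi_{yy}\sim\mu(\mu-1)c_\mu^+(0)y^{\mu-2}.$$

The Gauss curvature is then nonzero on an open set, contrary to the assumption of this case.

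So no such exponent occurs, and

$$\lim_{x\to0+}\varphi_\theta(x)/x^2=\beta+(c_1^+)'(0)\theta+c_2^+(0)\theta^2.$$

This limit is finite and positive for small $\theta>0$. From the left, $\varphi_\theta(x)\sim c_1^-(0)\theta|x|$, so the corresponding limit is $\infty$. This contradicts Lemma 3.2.

*Case 3: $B$ is a polytope.* Apply Lemma 2.3 to a facet $F$ of $\widehat B$, and then to a facet of $F$, which is isomorphic to $\mathbb R_+^2$. By Lemma 2.2(b), first $F\times\mathbb R_+^2$ and then $\mathbb R^5_+$ admit an S-lemma. This contradicts [11]. ∎

To pass to higher dimensions, we use the classical fact that *a convex body is an ellipsoid if all its planar sections through interior points are ellipses*. To see this, take a longest chord. In each such section that contains it, the chord is a major axis. Its midpoint is therefore an interior point and a center of symmetry of the body. The norm that the body defines about this center satisfies the parallelogram law on every plane, so it is Euclidean.

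*Proof of Theorem* 1.3. Let $K=\widehat B$ admit an inhomogeneous S-lemma, with $\dim B\ge3$. All three-dimensional sections through the interior of $B$ are admissible, and hence are ellipsoids by Proposition 5.1. So $B$ is an ellipsoid, and $K$ is a second-order cone.

The converse is essentially in [7]. We include a short proof based on the kernel argument of [2, Lemma 2.1]. Let $\mathcal Q=\mathcal Q_{m+1}$ with $m\ge1$, and let $R(\xi)=\xi_0^2-\|\bar\xi\|^2$. We show that a form

$$f(\xi,s)=A(\xi)+2s\langle b,\xi\rangle+cs^2$$

belongs to $\mathcal P(\mathcal Q\times\mathbb R_+)$ if and only if

$$f(\xi,s)-\lambda R(\xi)-s\langle\ell,\xi\rangle\ \text{ is positive semidefinite for some }\lambda\ge0,\ \ell\in\mathcal Q.\tag{5.2}$$

Sufficiency is clear. For necessity, the S-lemma gives a smallest $\lambda\ge0$ with $A-\lambda R\succeq0$. We claim that $f_0=f-\lambda R$ is nonnegative on $\mathcal Q\times\mathbb R_+$.

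This is trivial if $\lambda=0$. If $\lambda>0$, the kernel of $A-\lambda R$ contains some $h\ne0$ with $R(h)\le0$, since otherwise Finsler's lemma would allow us to decrease $\lambda$. Fix $s\ge0$ and $\xi\in\operatorname{int}\mathcal Q$. The function $f_0(\cdot,s)$ is affine along the line $\xi+\mathbb Rh$, and it equals $f(\cdot,s)\ge0$ where this line meets $\partial\mathcal Q$.

If $R(h)<0$, the line meets $\mathcal Q$ in a compact segment, and the claim follows. If $R(h)=0$, we may take $h\in\mathcal Q$, and the line meets $\mathcal Q$ in a half-line with direction $h$. The slope along it is $2s\langle b,h\rangle$. It is nonnegative, because $A(h)=0$ and $f(h,\tau)\ge0$ for all $\tau\ge0$. The claim follows again.

Thus $f_0(\cdot,1)$ is a convex function that is nonnegative on $\mathcal Q$. By separation, there is $\ell\in\mathcal Q^*=\mathcal Q$ with $f_0(\xi,1)\ge\langle\ell,\xi\rangle$ for all $\xi$. Homogenization gives (5.2), which describes a spectrahedral shadow. ∎

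*Proof of Theorem* 1.4. Sufficiency is (5.2). For necessity, note that a second-order cone of dimension at least three is not a product of two proper cones, since all its nonzero proper faces are half-lines.

If some factor is a half-line, the product of the others has dimension at least four. By Theorem 1.3, it is a second-order cone, and so $J=2$.

If no factor is a half-line, let $K_J$ have the smallest dimension. Then $K_1\times\dots\times K_{J-1}$ has dimension at least three, and $K_J$ has a linear section isomorphic to $\mathbb R^2_+$. By Lemma 2.2(a), the cone $K_1\times\dots\times K_{J-1}\times\mathbb R_+$ admits an inhomogeneous S-lemma. It has dimension at least four and is a product, which contradicts Theorem 1.3. ∎

*Proof of Theorem* 1.5. By Lemmas 2.3 and 2.2(b), the cone $F\times\operatorname{cl}\pi(K)$ admits an S-lemma. The dual of $\pi(K)$ in $F^\perp$ is $F^\triangle$, which is nonzero because $F\neq K$. Hence the section of $\operatorname{cl}\pi(K)$ by $\operatorname{span}F^\triangle$ is the dual of $F^\triangle$ within that span, and it is a proper cone there. Apply Lemma 2.2(a) and Theorem 1.4, and recall that the dual of a second-order cone is a second-order cone. ∎

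*Proof of Corollary* 1.6. If $B$ is an ellipsoid, the cone over $B\cap H$ is isomorphic to a linear section of $\mathcal Q_{n+1}\times\mathbb R_+$, and so it admits an S-lemma.

Conversely, let $\partial H$ meet the interior of $B$. The cone over $B\cap\partial H$ is a proper face, of dimension $n\ge4$, of the cone over $B\cap H$. By Theorem 1.5, $B\cap\partial H$ is an ellipsoid. Thus all planar sections through interior points of $B$ are ellipses, and $B$ is an ellipsoid. ∎

*Proof of Corollary* 1.7. The critical cone is the preimage under $Dg(x^*)$ of the product of the cones

$$C_j=T_{\mathcal Q_{m_j+1}}(g^j(x^*))\cap(y^{*j})^\perp.$$

The cone $C_j$ is a subspace under strict complementarity, and it is $\mathcal Q_{m_j+1}$ if $g^j(x^*)=y^{*j}=0$. In the remaining cases it is a half-space or a half-line. By nondegeneracy, $Dg(x^*)$ is surjective modulo the lineality spaces of the $C_j$. Hence $C(x^*)$ is linearly isomorphic to $\mathbb R^l\times K$ for some $l$, where $K$ is the product of $\mathbb R^k_+$ and $J_0$ second-order cones of dimension at least three.

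The factor $\mathbb R^l$ does not affect the existence of an S-lemma. One implication is Lemma 2.2(a). For the other, minimizing over the free variables shows that each form in $\mathcal P(\mathbb R^l\times K)$ is the sum of a positive semidefinite form and a form in $\mathcal P(K)$.

If $J_0=0$ and $k\le4$, then $K$ admits an S-lemma by [8]. If $J_0=1$ and $k\le1$, it does so by the S-lemma and (5.2). In every other case, $K$ has at least two factors and dimension at least five, and Theorem 1.4 shows that it admits none. ∎
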